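# Positive definiteness of geodesic exponential kernel matrices: exact thresholds and limit laws on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feragen and Hauberg (COLT 2016) asked for the probability that the geodesic exponential kernel $\exp(-\lambda\theta^q)$ has a positive definite Gram matrix on $n$ random points of a curved space. We compute the limit of this probability on the sphere $\mathbb S^m$, $m\ge2$, for every exponent $q$.

For the Gaussian kernel ($q=2$) and uniform points, the probability jumps from $0$ to $1$ at $\lambda=\frac1{2\pi}(m!\,n/2)^{1/m}$. We also find the exponential order of the smallest eigenvalue on both sides of the jump. For $1<q<2$, the critical $\lambda$ is logarithmic in $n$ and has Gumbel fluctuations. For $q>2$, it has order $n^{3q/(2m)}$ and a Fréchet law. In these two regimes the effect of a non-uniform density is explicit.

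The results also hold when the points are drawn by isotropic Markovian jumps. The Gaussian threshold comes from comparing $n$ with the multiplicities of the harmonic blocks of the kernel.

## 1 Introduction

Kernel methods require a positive semi-definite (PSD) Gram matrix. For data on a manifold, the simplest candidate is a function of the geodesic distance $\theta$, typically the *geodesic exponential kernel* $\exp(-\lambda\theta^q)$. Curvature works against this choice. On a complete Riemannian manifold, the Gaussian kernel is PSD for all $\lambda$ only if the manifold is Euclidean [10, 12]. On a sphere it is PSD for no $\lambda$ [3, 11].

These negative results quantify over all finite configurations, whereas a learner sees one random sample. Feragen and Hauberg [9] observed that the Gram matrix of a sample is often positive definite (PD) over a large range of $\lambda$, in which the kernel still has predictive power. They posed the problem of finding the probability of this event in terms of the geometry of the space and the spread of the sample. We solve it asymptotically on spheres.

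**Geodesic exponential kernels: the Euclidean sphere case.** Let $\mathbb S=\mathbb S^m\subset\mathbb R^{m+1}$ with $m\ge 2$, and let $\theta(x,y)=\arccos\langle x,y\rangle$. Given $X_1,\dots,X_n\in\mathbb S$, set
$$K_\lambda(x,y):=e^{-\lambda\theta(x,y)^q},\qquad \mathbf K_\lambda:=\big(K_\lambda(X_i,X_j)\big)_{i,j\in[n]}.$$
The set of admissible $\lambda$ need not be an interval, so we introduce two critical values:
$$\Lambda_n^-:=\inf\{\lambda>0:\mathbf K_\lambda\text{ is PSD}\},\qquad \Lambda_n^+:=\inf\{\lambda>0:\mathbf K_{\lambda'}\text{ is PD for all }\lambda'\ge\lambda\}.$$
They satisfy $\Lambda_n^-\le\Lambda_n^+$ and
$$\mathbb P(\Lambda_n^+<\lambda)\le\mathbb P(\mathbf K_\lambda\text{ is PD})\le\mathbb P(\Lambda_n^-\le\lambda).\tag{1}$$
We show that $\Lambda_n^-$ and $\Lambda_n^+$ have the same limit law. By (1), this gives the requested probability.

**Sampling: Markovian jumps and independent points.** Let $\sigma$ be the uniform probability measure on $\mathbb S$. We consider two schemes.

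**Assumption A.** $(X_i)$ is a Markov chain with $X_1\sim\sigma$. Its transition density with respect to $\sigma$ depends only on $\langle x,y\rangle$ and takes values in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge 1$.

**Assumption B.** The $X_i$ are i.i.d. with a continuous density $f$ with respect to $\sigma$.

Assumption A is the latent dynamic of the Markov random geometric graphs of Duchemin and De Castro [7], with a latitude function comparable to that of uniform points. Taking $\kappa=1$ gives i.i.d. uniform points. Under Assumption A we set $f\equiv1$.

**Counting harmonic blocks: proof strategy.** Our starting point is the method of [7]. The spectrum of a kernel that depends only on the distance, PSD or not, consists of blocks of known sizes $d_0,d_1,\dots$. The kernel matrix of an isotropic chain inherits these blocks, so its spectrum can be read by counting multiplicities.

In [7] this count is applied to the largest eigenvalues. We carry it to the smallest one. We prove that $n$ random points resolve the blocks of degree at most $k$ essentially until $d_0+\dots+d_k$ reaches $n$. For the Gaussian kernel, block $k$ has size about $e^{-k^2/(4\lambda)}$, while the singularity of the distance at the antipode has size $e^{-\pi^2\lambda}$. The two balance at $k=2\pi\lambda$, which gives the threshold.

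For $1<q<2$, a comparison of blocks reduces the question to groups of four points. For $q>2$, it reduces to groups of three.

| Exponent | Order of $\Lambda_n^\pm$ | Limit law | Obstruction |
|---|---|---|---|
| $0<q\le1$ (known [11]) | $0$ | always PD | none |
| $1<q<2$ (Theorem 2) | $\frac{4(q-1)}{3m\pi^q}\log n$ | Gumbel | two close pairs, nearly antipodal |
| $q=2$ (Theorem 1) | $\frac1{2\pi}(m!\,n/2)^{1/m}$ | deterministic | dimension count |
| $q>2$ (Theorem 3) | $n^{3q/(2m)}$ | Fréchet | one small triangle |

**Previous works.** PSD kernels on spheres were characterized by Schoenberg [19]. Gneiting [11] shows that $K_\lambda$ is strictly PD for $q\le1$. The Gaussian kernel is PSD for no $\lambda$ on compact symmetric spaces [4] and on closed manifolds that are not simply connected [15]. Geodesic Matérn kernels on matrix spaces are studied in [16]. All these results concern the kernel on the whole space. For a finite sample and $q>1$, the only published guarantee we know is that $\mathbf K_\lambda$ tends to the identity as $\lambda\to\infty$ (see [3]).

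The block structure comes from the Funk–Hecke formula. It was used for graph estimation in [6] with independent points and in [7] with Markovian ones. Their error bounds are polynomial in $1/n$, so they cannot decide the sign of an exponentially small eigenvalue. Proposition 1 below takes their place.

The trace computation in Proposition 1 is in the spirit of the density theorems of Landau [13] and Marzo [17]. Stable least squares from random points is classically obtained with logarithmic oversampling [2]. We need the critical density itself, and we accept a subexponential condition number in exchange. Bounding the smallest eigenvalue through band-limited functions is standard [18], and so are Poisson limits for close points [20].

**Outline.** Section 2 treats the Gaussian kernel. Sections 3 and 4 treat $1<q<2$ and $q>2$. Section 5 discusses the role of the sampling scheme and the questions that remain. Technical proofs are in the Appendix.

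**Notations.** We write $|\mathbb S|$ for the area of $\mathbb S$, $\mathcal C(x,r)$ for the cap of center $x$ and radius $r$, and $e_{\min}$ for the smallest eigenvalue. Signed measures $\nu$ are finitely supported, $\|\nu\|_1$ is their total variation, and $G(\nu,\nu'):=\iint G\,d\nu\,d\nu'$. A function of $\theta\in[0,\pi]$ is identified with the kernel it defines. Constants $c,C>0$ may change from line to line and depend on fixed parameters, but never on $n$ or $\lambda$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

## 2 Sharp threshold for the Gaussian kernel

We recall some standard facts [5, 19]. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. It has dimension $d_l\le C(1+l)^{m-1}$ and an $L^2(\sigma)$-orthonormal basis $(Y_{l,j})_j$ with $\sum_jY_{l,j}^2\equiv d_l$. The space $\Pi_k:=\bigoplus_{l\le k}\mathcal H_l$ consists of the restrictions of polynomials of degree at most $k$, and
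$$D_k:=\dim\Pi_k\sim\frac{2k^m}{m!},\qquad \|p\|_\infty\le\sqrt{D_k}\,\|p\|_2\quad\text{for } p\in\Pi_k.$$

A continuous kernel $G(\theta)$ acts on $\mathcal H_l$ by a scalar $\widehat G(l)$, with $|\widehat G(l)|\le\int|G(x,y)|\,\sigma(dy)$. We have
$$G(\nu,\nu')=\sum_{l\ge0}\widehat G(l)\sum_{j=1}^{d_l}\nu(Y_{l,j})\,\nu'(Y_{l,j})\tag{2}$$
whenever $\sum_l d_l|\widehat G(l)|<\infty$. This condition holds automatically if all $\widehat G(l)$ are nonnegative.

### 2.1 Location of the threshold

Set
$$\lambda_*:=\frac1{2\pi}\Big(\frac{m!\,n}{2}\Big)^{1/m},$$
so that $D_k\sim n$ exactly when $k\sim2\pi\lambda_*$.

**Theorem 1.** *Let $q=2$ and let Assumption A hold. Then $\Lambda_n^-/\lambda_*$ and $\Lambda_n^+/\lambda_*$ converge to $1$ in probability. Moreover, for every fixed $t>0$ with $t\neq1$,*
$$\frac1{\lambda_*}\log\big|e_{\min}(\mathbf K_{t\lambda_*})\big|\longrightarrow-\pi^2\min(t,1/t)\quad\text{in probability.}$$

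**Remarks.**

- On $\mathbb S^2$ the threshold is $\sqrt n/(2\pi)$.
- At the threshold, a cap of radius $\lambda^{-1/2}$ contains of order $\sqrt n$ points. The matrix is thus PD long before it resembles the identity, in line with the observations of [9].

### 2.2 Harmonic blocks up to the critical degree

We compare $K_\lambda$ with the wrapped Gaussian kernel
$$\Theta_t(\theta):=\sum_{j\in\mathbb Z}e^{-t(\theta+2\pi j)^2}=\frac1{\sqrt{4\pi t}}\sum_{l\in\mathbb Z}e^{-l^2/(4t)}\cos(l\theta).\tag{3}$$
The next two results are proved in Appendices B and C.

**Lemma 1.** *For all $t>0$ and $l\ge0$, we have $\widehat\Theta_t(l)\ge0$. For $t\ge1$, the following also hold.*

*(a) $\widehat\Theta_t(l)\ge c\,t^{-m/2}e^{-l^2/(4t)}$ for $l\le2\pi t$.*

*(b) On $[0,\pi]$, the difference $\Theta_t(\theta)-e^{-t\theta^2}$ equals $e^{-t(2\pi-\theta)^2}+O(e^{-4\pi^2t})$ and lies in $[0,3e^{-\pi^2t}]$.*

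*(c) For each $k$, there is a polynomial $\Theta_t^{\le k}$ in $\langle x,y\rangle$ of degree at most $k$ with $|\Theta_t-\Theta_t^{\le k}|\le e^{-k^2/(4t)}$.*

**Proposition 1.** *Let Assumption A hold and fix $\varepsilon>0$. Let $k=k_n$ be of order $n^{1/m}$ and set $M_k:=\exp(k^{4/5})$.*

*(a) If $D_k\ge(1+\varepsilon)n$, then w.h.p. there are $p_1,\dots,p_n\in\Pi_k$ with $p_i(X_j)=\mathbf 1_{i=j}$ and $\|p_i\|_\infty\le M_k$.*

*(b) If $D_k\le(1-\varepsilon)n$, then w.h.p. every $p\in\Pi_k$ satisfies $\|p\|_\infty\le M_k\max_i|p(X_i)|$.*

### 2.3 Proof of Theorem 1: above the threshold

Fix $0<\delta<\varepsilon$ and let $k=\lceil2\pi(1+\delta)\lambda_*\rceil$. We work on the event of Proposition 1(a), which does not depend on $\lambda$.

Let $\lambda\ge(1+\varepsilon)\lambda_*$ and $\nu=\sum_ia_i\delta_{X_i}$. By (2), the Cauchy–Schwarz inequality and Lemma 1(a),
$$a_i^2=\nu(p_i)^2\le C\lambda^{m/2}e^{k^2/(4\lambda)}M_k^2\,\Theta_\lambda(\nu,\nu).$$
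Summing over $i$ and using Lemma 1(b), we obtain
$$e_{\min}(\mathbf K_\lambda)\ge\frac{c\,e^{-k^2/(4\lambda)}}{n\lambda^{m/2}M_k^2}-3ne^{-\pi^2\lambda}.\tag{4}$$
Uniformly in $\lambda$, we have $\pi^2\lambda-k^2/(4\lambda)\ge c\lambda$ and $\log(n^2\lambda^{m/2}M_k^2)=o(\lambda)$. So the right-hand side of (4) is positive for large $n$, and $\Lambda_n^+\le(1+\varepsilon)\lambda_*$.

Now let $\lambda=t\lambda_*$ with $t>1$, and take $\delta$ small. Inequality (4) gives
$$\log e_{\min}(\mathbf K_\lambda)\ge-\pi^2(1+\delta)^2\lambda_*/t-o(\lambda_*).$$
For the opposite bound, let $k'=\lfloor2\pi(1-\delta)\lambda_*\rfloor$. Since $D_{k'}<n$, some unit vector $a$ gives a measure $\nu$ that annihilates $\Pi_{k'}$. Lemma 1(b,c) then yields
$$e_{\min}(\mathbf K_\lambda)\le ne^{-k'^2/(4\lambda)}+3ne^{-\pi^2\lambda}.$$
Letting $\delta\to0$ proves the limit for $t>1$.

### 2.4 Proof of Theorem 1: below the threshold

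Fix $\varepsilon\in(0,1/4]$ and let $I=[\varepsilon\lambda_*,(1-\varepsilon)\lambda_*]$. We show that w.h.p.
$$e_{\min}(\mathbf K_\lambda)\le-e^{-\pi^2\lambda-o(\lambda_*)}\quad\text{for all }\lambda\in I.\tag{5}$$
This suffices. Every $\lambda<\varepsilon\lambda_*$ has an integer multiple in $I$, and entrywise powers of a PSD matrix are PSD. Hence (5) implies $\Lambda_n^-\ge(1-\varepsilon)\lambda_*$. Lemma 1 gives $e_{\min}(\mathbf K_\lambda)\ge-3ne^{-\pi^2\lambda}$, so (5) also gives the limit for $t<1$.

**Step 1: Removing the low blocks.** Let $k_0=\lfloor2\pi(1-\varepsilon/2)\lambda_*\rfloor$ and $k=\lfloor2\pi(1-\varepsilon/4)\lambda_*\rfloor$. For $\lambda\in I$, we have $k_0^2/(4\lambda)\ge\pi^2\lambda+c\lambda_*$. By Lemma 1(b,c),
$$e^{\pi^2\lambda}\big(K_\lambda-\Theta_\lambda^{\le k_0}\big)=-H_\lambda+O(e^{-c\lambda_*}),\qquad H_\lambda(x,y):=e^{-2\pi\lambda\rho-\lambda\rho^2},\quad\rho:=\theta(-x,y).\tag{6}$$

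Choose a fixed $\eta>0$ such that $n_0=\lfloor(1-2\eta)n\rfloor$ satisfies $D_k\le(1-\eta)n_0$ for large $n$. Call the first $n_0$ points the *base*, the next $\lfloor\eta n\rfloor$ points the *anchors*, and the remaining ones the *probes*. We work on the event of Proposition 1(b) for the base.

Let $\varphi_i\in\Pi_k$ be the least squares fit, on the base, to the $i$-th coordinate vector. Its values on the base are at most $1$ in modulus, so $\|\varphi_i\|_\infty\le M_k$. By linearity, $p=\sum_{i\le n_0}p(X_i)\varphi_i$ for all $p\in\Pi_k$. Define
$$w_i(x):=\varphi_i(x)\Big(\frac{1+\langle x,X_i\rangle}2\Big)^{k-k_0},\qquad\nu_x:=\delta_x-\sum_{i\le n_0}w_i(x)\,\delta_{X_i}.$$
For $p\in\Pi_{k_0}$, apply the reproduction formula to $p(\cdot)\big(\frac{1+\langle x,\cdot\rangle}2\big)^{k-k_0}$ and evaluate at $x$. This shows that $\nu_x$ annihilates $\Pi_{k_0}$.

We have $\|\nu_x\|_1\le1+nM_k=e^{o(\lambda_*)}$. The variation of $\nu_x$ outside $\mathcal C(x,\pi/4)$ is at most $nM_k\cos(\pi/8)^{2(k-k_0)}\le e^{-c\lambda_*}$. Moreover, $0\le H_\lambda\le1$ everywhere, and $H_\lambda\le e^{-\pi^2\lambda}$ between two points of this cap. Hence $|H_\lambda(\nu_x,\nu_x)|\le e^{-c\lambda_*}$, and (6) gives
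$$e^{\pi^2\lambda}K_\lambda(\nu_x\pm\nu_y,\nu_x\pm\nu_y)=\mp2H_\lambda(\nu_x,\nu_y)+O(e^{-c\lambda_*}).\tag{7}$$
To prove (5), it remains to find, for each $\lambda\in I$, sample points $x,y$ with $|H_\lambda(\nu_x,\nu_y)|\ge e^{-o(\lambda_*)}$.

**Step 2: Detecting the antipodal singularity.** Let $s=n^{-5/(4m)}$. Call an anchor $x$ *isolated* if $\sin\theta(x,x')\ge100s$ for every other base point or anchor $x'$. An anchor fails to be isolated with probability at most $Cns^m=Cn^{-1/4}$. So w.h.p. at least $\eta n/2$ anchors are isolated. The following lemma is proved in Appendix D.

**Lemma 2.** *Let $x$ be an isolated anchor and let $\lambda\in I$. Then $|H_\lambda(\nu_x,\nu_y)|\ge M_k^{-C}$ for all $y$ in a subset of $\mathcal C(-x,s)$ of measure at least $cs^m$.*

The caps $\mathcal C(-x,s)$ of isolated anchors are disjoint. The union of these subsets therefore has measure at least $cn^{-1/4}$, and it is determined by $\lambda$, the base and the anchors. Since the transition density is at least $1/\kappa$, all probes miss it with conditional probability at most $\exp(-cn^{3/4})$.

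Take a grid of $I$ with mesh $e^{-\lambda_*}$. Since $\lambda_*=O(\sqrt n)$, a union bound provides w.h.p. a suitable pair $(x,y)$ for every grid point. The measures $\nu_x$ do not depend on $\lambda$, and $|\partial_\lambda H_\lambda|\le3\pi^2$. So the pair attached to the nearest grid point satisfies $|H_\lambda(\nu_x,\nu_y)|\ge M_k^{-C}/2$ for any $\lambda\in I$. With (7), this proves (5). ∎

## 3 Gumbel law for exponents between one and two

### 3.1 Small configurations

Fix $v\in\{3,4\}$, signs $\epsilon_1=1,\epsilon_2,\dots,\epsilon_v\in\{\pm1\}$ and a scale $h>0$. The *shape* of an ordered tuple $(x_1,\dots,x_v)$ of distinct sample points is the matrix
$$\mathsf d=\big(\theta(\epsilon_ix_i,\epsilon_jx_j)/h\big)_{i,j\le v}.$$
Its *diameter* is its largest entry. For a set $\mathcal B$ of matrices, let $\mathrm{vol}(\mathcal B)$ be the Lebesgue measure of
$$\big\{(u_2,\dots,u_v)\in(\mathbb R^m)^{v-1}:(|u_i-u_j|)_{i,j}\in\mathcal B\big\},\qquad\text{where } u_1=0.$$

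**Lemma 3.** *Let Assumption A or B hold, and suppose that $n^vh^{m(v-1)}\to\tau\in(0,\infty)$. Let $\mathcal B$ be a bounded Borel set with $\mathrm{vol}(\partial\mathcal B)=0$. Suppose that, for large $n$, every set of $v$ points has either $0$ or exactly $g$ orderings with shape in $\mathcal B$. Then*
$$\mathbb P(\text{no tuple has its shape in }\mathcal B)\longrightarrow\exp\Big(-\frac{\tau\,\mathrm{vol}(\mathcal B)}{g\,|\mathbb S|^{v-1}}\int\prod_{i=1}^vf(\epsilon_ix)\,\sigma(dx)\Big).$$

The proof is in Appendix A.

### 3.2 The limit law

Let $1<q<2$. We take $v=4$ with signs $(+,+,-,-)$ and define
$$R(\mathsf d):=\frac{|\mathsf d_{13}+\mathsf d_{24}-\mathsf d_{14}-\mathsf d_{23}|}{2(\mathsf d_{12}\mathsf d_{34})^{q/2}},\qquad a_{m,q}:=\frac{\big(\pi q^{1/(q-1)}\big)^{3m}}{8\,|\mathbb S|^3}\,\mathrm{vol}\{R>1\}.$$

**Theorem 2.** *Let $1<q<2$ and let Assumption A or B hold. Then $0<a_{m,q}<\infty$. For $z\in\mathbb R$, set*
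$$\lambda_n:=\frac{q-1}{3m\pi^q}\,(4\log n+z).$$
*Both $\mathbb P(\Lambda_n^-\le\lambda_n)$ and $\mathbb P(\Lambda_n^+\le\lambda_n)$, and hence $\mathbb P(\mathbf K_{\lambda_n}\text{ is PD})$, converge to*
$$\exp\Big(-a_{m,q}\,e^{-z}\int f(x)^2f(-x)^2\,\sigma(dx)\Big).$$

*Proof of Theorem 2.* Define the scale $h$ by $h^{q-1}=q\pi^{q-1}e^{-\lambda_n\pi^q}$. Then $n^4h^{3m}=(\pi q^{1/(q-1)})^{3m}e^{-z}$. For $b>0$ and $\zeta\in(0,1/2)$, let
$$\mathcal B^{\rm out}:=\{\operatorname{diam}\le b\}\cap\{R\ge1-\zeta\ \text{ or }\ \min(\mathsf d_{12},\mathsf d_{34})\le\zeta\},$$
$$\mathcal B^{\rm in}:=\{\operatorname{diam}\le b\}\cap\{R\ge1+\zeta\ \text{ and }\ \min(\mathsf d_{12},\mathsf d_{34})\ge\zeta\}.$$
The main step is the following lemma, proved in Appendix E.

**Lemma 4.** *For Euclidean configurations, $R\le C\operatorname{diam}^{1-q}$. Moreover, if $b$ is a large enough constant, then for each fixed $\zeta$ the following hold w.h.p.*

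*(a) If no tuple has its shape in $\mathcal B^{\rm out}$, then $\Lambda_n^+\le\lambda_n$.*

*(b) If some tuple has its shape in $\mathcal B^{\rm in}$, then $\Lambda_n^->\lambda_n$.*

By the first claim, the Euclidean configurations with $R\ge1/2$ have bounded diameter. We take $b$ larger than this bound. In particular $a_{m,q}<\infty$.

The function $R$ is continuous where defined, not identically zero, and homogeneous of degree $1-q\ne0$. Hence $a_{m,q}>0$, and the positive level sets of $R$ have zero volume.

We apply Lemma 3 to both sets with $g=8$, which counts the exchanges within each pair and between the two pairs. As $\zeta\to0$, both volumes tend to $\mathrm{vol}\{R>1\}$. The limit is continuous in $z$, so (1) gives the claim on $\mathbf K_{\lambda_n}$. ∎

## 4 Fréchet law for exponents larger than two

Let $q>2$. We take $v=3$ with all signs equal to $+$. For a shape with side lengths $s_1\le s_2\le s_3$, set
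$$\beta_i:=\arccos e^{-s_i^q},\qquad\psi:=\frac{\beta_1+\beta_2}{\beta_3},\qquad a_{m,q}:=\frac{\mathrm{vol}\{\psi<1\}}{6\,|\mathbb S|^2}.$$

**Theorem 3.** *Let $q>2$ and let Assumption A or B hold. Then $0<a_{m,q}<\infty$. For $z>0$, set $\lambda_n:=z\,n^{3q/(2m)}$. Both $\mathbb P(\Lambda_n^-\le\lambda_n)$ and $\mathbb P(\Lambda_n^+\le\lambda_n)$, and hence $\mathbb P(\mathbf K_{\lambda_n}\text{ is PD})$, converge to*
$$\exp\Big(-a_{m,q}\,z^{-2m/q}\int f^3\,d\sigma\Big).$$

*Proof of Theorem 3.* Let $h=\lambda_n^{-1/q}$, so that $n^3h^{2m}=z^{-2m/q}$. Replacing $\lambda_n$ by $\lambda$ amounts to dilating all shapes by $(\lambda/\lambda_n)^{1/q}$.

**Step 1: One triangle.** Put $\bar\beta=(\beta_1+\beta_2+\beta_3)/2$ and $y_i=\cos\beta_i$. The determinant of the $3\times3$ kernel matrix is
$$4\sin\bar\beta\,\prod_{i=1}^3\sin(\bar\beta-\beta_i)=(1-y_1)(1+y_1-2y_2y_3)-(y_2-y_3)^2.\tag{8}$$
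By the left-hand side, it has the sign of $\psi-1$.

The function $-\log\cos\beta$ has nonnegative Taylor coefficients and is not a monomial. Its logarithm is therefore strictly convex in $\log\beta$, so $\log\beta_i$ is a strictly concave function of $\log s_i$. It follows that $\psi$ is nondecreasing under dilation, and strictly increasing unless the triangle is equilateral. In particular, its level sets have zero volume.

For sides $(s,s,2s)$ with $s\to0$, we have $\psi\to2^{1-q/2}<1$. Hence $a_{m,q}>0$.

Suppose now that $s_3>b$ for a large constant $b$, so that $s_2\ge b/2$. Let $\bar s=\min(s_1,1)$. Since $s_3-s_2\le s_1$, the right-hand side of (8) is at least $c\bar s^q-C\bar s^2e^{-2s_2}$. This is at least $c\bar s^q/2$ unless
$$s_1\le Ce^{-2s_2/(q-2)}.\tag{9}$$
If (9) fails for a shape, it fails for all its enlargements. The expected number of triples with $s_3>b$ that satisfy (9) is at most
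$$C\int_{b/2}^\infty e^{-2mr/(q-2)}r^{m-1}\,dr,\tag{10}$$
which tends to $0$ as $b\to\infty$. The same integral shows that $a_{m,q}<\infty$.

**Step 2: The whole sample.** Join two points when their distance is at most $h\log n$. The expected number of connected sets of four points is $O(n^4(h\log n)^{3m})=o(1)$. W.h.p. all distances also exceed $n^{-3/m}$ (Appendix A).

For $\lambda\ge\lambda_n$, entries between different components are at most $e^{-\log^2n}$. So $\mathbf K_\lambda$ is PD as soon as each diagonal block has smallest eigenvalue at least $n^{-C}$. This holds for blocks of size one or two. For a block of size three, it suffices that (8) be at least $n^{-C}$.

Assume that no triple with $s_3>b$ satisfies (9), and that every triple with $s_3\le b$ has $s_1>\zeta$ and $\psi>1+\zeta$. For triples of the second kind and all $\lambda\ge\lambda_n$, the four angles on the left of (8) lie in $[c_\zeta,3\pi/4]$ with $c_\zeta>0$. Step 1 handles the other triples. Hence $\Lambda_n^+\le\lambda_n$.

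Conversely, one triple with $\psi<1$ forces $\Lambda_n^->\lambda_n$, by monotonicity of $\psi$. We conclude by Lemma 3 with $g=6$ and by (10), letting $\zeta\to0$ and then $b\to\infty$. ∎

## 5 Discussion

### 5.1 Influence of the spread and of the dependence

For $q>2$, the density enters through $\int f^3\,d\sigma$. By Jensen's inequality, the uniform law is the most favorable one. For $1<q<2$, it enters through $\int f(x)^2f(-x)^2\,\sigma(dx)$, which vanishes when the data lie in a hemisphere. Concentrating the sample can therefore help or hurt, depending on the exponent.

For $q=2$ under Assumption B, Theorem 1 gives w.h.p.
$$(1-\varepsilon)(\min f)^{1/m}\lambda_*\le\Lambda_n^-\le\Lambda_n^+\le(1+\varepsilon)(\max f)^{1/m}\lambda_*.$$
Indeed, rejection sampling realizes the sample inside a uniform sample of size $(1+o(1))\,n\max f$. Writing $f$ as a mixture exhibits a uniform subsample of size $(1-o(1))\,n\min f$.

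Under Assumption A, none of the three limits depends on the law of the jumps.

### 5.2 Future research directions

Our results are asymptotic, with $m$ and $q$ fixed, and they concern spheres, whereas [9] considers general geodesic spaces. For $q=2$, we have not determined the exact constant for a non-uniform density, nor the fluctuations of $\Lambda_n^\pm$ around $\lambda_*$. Exact constants on projective spaces and Grassmannians are a natural next step. There the cut locus of a point has positive dimension, so the antipodal arguments would need to be replaced.

---

**Guidelines for the Appendix**

*Section A: Sampling.* We collect the properties of the two sampling schemes and prove Lemma 3.

*Sections B to D: The Gaussian kernel.* We prove Lemma 1, Proposition 1 and Lemma 2.

*Section E: Exponents between one and two.* We prove Lemma 4.

## A Properties of the sampling schemes

### A.1 Basic properties

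Assumption A has three consequences.

- **(P1)** The law of $(X_1,\dots,X_n)$ is invariant under rotations.
- **(P2)** The conditional density of $X_i$ given all the other points is at most $\kappa^4$.
- **(P3)** If $F(X_1,\dots,X_n)$ changes by at most $1$ when one point is changed, then $\mathbb P(F\le\mathbb EF-u)\le e^{-u^2/(2\kappa^2n)}$.

The first two follow from the form of the joint density. For (P3), two copies of the chain can be coupled so that they merge with probability at least $1/\kappa$ at each step. They then differ in at most $\kappa$ positions on average. The increments of the Doob martingale of $F$ are thus bounded by $\kappa$, and Azuma's inequality applies.

Under either assumption, we also have the following.

- **(P4)** For fixed $w$, the joint density of any $w$ sample points is bounded by a constant. If their indices are pairwise at least $\log^2n$ apart, it equals $\prod_i f(x_i)+o(1)$ uniformly.

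For the chain, this holds because the $j$-step density is within $\kappa(1-1/\kappa)^{j-1}$ of $1$. By (P4) and a union bound, w.h.p. all pairwise distances exceed $n^{-3/m}$.

### A.2 Proof of Lemma 3

Let $N$ count the $v$-subsets of $[n]$ that have an ordering with shape in $\mathcal B$. Let $\gamma$ be such that the claimed limit is $e^{-\gamma}$. The $j$-th factorial moment of $N$ is a sum over $j$-tuples of distinct subsets, which we split into three classes.

First consider disjoint subsets whose indices are pairwise at least $\log^2n$ apart. For each ordered tuple, use normal coordinates at its first point, rescaled by $h$. Rescaled distances converge to Euclidean ones, $f$ is continuous, and $\mathrm{vol}(\partial\mathcal B)=0$. By (P4) and dominated convergence, these terms sum to $\gamma^j+o(1)$.

The other disjoint families number $O(n^{vj-1}\log^2n)$. Each has probability $O(h^{m(v-1)j})$, so together they contribute $o(1)$.

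If the subsets overlap, split their union into connected components. By (P4), a component with $w$ points contributes a factor $O(n^wh^{m(w-1)})=O(n^{(v-w)/(v-1)})$. All components have $w\ge v$, and at least one has $w>v$. These terms also contribute $o(1)$.

Hence $N$ converges in law to a Poisson variable of mean $\gamma$. ∎

## B Proof of Lemma 1

Claim (b) follows from the first series in (3). For (c), truncate the second series at $|l|\le k$. Since $(k+j)^2\ge k^2+j^2$, the remainder is at most
$$e^{-k^2/(4t)}(4\pi t)^{-1/2}\sum_{j\ne0}e^{-j^2/(4t)}\le e^{-k^2/(4t)}.$$

With $r=e^{-1/(4t)}$, Jacobi's triple product identity reads
$$\sqrt{4\pi t}\;\Theta_t(\theta)=\prod_{j\ge1}(1-r^{2j})\big(1+r^{4j-2}+2r^{2j-1}\cos\theta\big).$$
Hence $\Theta_t(\theta)=\sum_{N\ge0}b_N\cos^N\theta$ for all complex $\theta$, with $b_N\ge0$.

On $\mathbb S^m$, the eigenvalue $\gamma_m(N,l)$ of $\langle x,y\rangle^N$ on $\mathcal H_l$ vanishes unless $N-l$ is even and nonnegative. In that case (see [1]),
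$$\gamma_m(N,l)=\frac{\Gamma(\frac{m+1}2)\,N!}{2^N\,(\frac{N-l}2)!\;\Gamma(\frac{N+l+m+1}2)}.$$
This proves $\widehat\Theta_t(l)\ge0$. It also gives $\gamma_m(N,l)\ge c(1+N)^{-(m-1)/2}\gamma_1(N,l)$.

Now $\gamma_1(N,l)\le1$ is the $l$-th Fourier coefficient of $\cos^N\theta$. By (3),
$$\sum_Nb_N\gamma_1(N,l)=(4\pi t)^{-1/2}e^{-l^2/(4t)}.\tag{11}$$
Evaluating the first series in (3) at $\theta=\sqrt{-1}$ gives $\sum_Nb_N(\cosh1)^N\le2e^t$ for $t\ge1$. So there is an absolute constant $A$ such that
$$\sum_{N>At}b_N\le\tfrac12(4\pi t)^{-1/2}e^{-\pi^2t}.$$
If $l\le2\pi t$, the terms with $N\le At$ therefore carry at least half of (11). Hence $\widehat\Theta_t(l)\ge c\,t^{-(m-1)/2}\,t^{-1/2}e^{-l^2/(4t)}$, which is (a). ∎

## C Proof of Proposition 1

### C.1 Useful results

The following is Cartan's minimum modulus theorem [14, Chapter I, Theorem 11], applied on the disc of center $t_0$ and radius $2r$.

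**Lemma 5.** *Let $F$ be holomorphic on $\{|t|\le12r\}$ with $|F|\le B$. Suppose that $|F(t_0)|\ge b>0$ for some $t_0\in[-r,r]$, and let $\delta\in(0,1/2]$. Then $|F|\ge b\,(b/B)^{C\log(1/\delta)}$ on $[-r,r]$ outside a set of length at most $\delta r$, where $C$ is absolute.*

**Lemma 6.** *Let $p\in\Pi_k$ satisfy $|p(y)|\ge\|p\|_\infty/B$. Let $r\le1$ and $\delta\in(0,1/2]$. Then*
$$|p|\ge\|p\|_\infty\,(Be^{kr})^{-C\log(1/\delta)}$$
*on $\mathcal C(y,r)$ outside a set of measure at most $\delta$.*

*Proof of Lemma 6.* On each great circle through $y$, $p$ is a trigonometric polynomial of degree at most $k$. It is therefore bounded by $e^{12kr}\|p\|_\infty$ on the disc $|t|\le12r$. Apply Lemma 5 with a small multiple of $\delta$, and integrate in polar coordinates. ∎

Let $r=k^{-1/4}$. Cover $\mathbb S$ by $O(n^{1/4})$ fixed caps of radius $r/2$. Each has measure at least $cn^{-1/4}$.

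### C.2 Proof of part (a)

For a subspace $V\subset\Pi_k$, let
$$Q_V(x):=\max\{p(x)^2:p\in V,\ \|p\|_2\le1\}.$$
This is the sum of the squares of an orthonormal basis of $V$, so $\int Q_V\,d\sigma=\dim V$.

Let $V$ be the space of $p\in\Pi_k$ vanishing at all sample points. Let $V_i\supset V$ be the space obtained by dropping the condition at $X_i$. For a cap $\mathcal C$ of the cover, set $F_{\mathcal C}=\int_{\mathcal C}Q_V\,d\sigma$.

The space $V$ has codimension at most $1$ in $V_i$, so $0\le\int_{\mathcal C}Q_{V_i}\,d\sigma-F_{\mathcal C}\le1$. Since $V_i$ does not depend on $X_i$, changing $X_i$ changes $F_{\mathcal C}$ by at most $1$.

By (P1), $\mathbb EQ_V(x)$ does not depend on $x$. Hence
$$\mathbb EF_{\mathcal C}=\sigma(\mathcal C)\,\mathbb E\dim V\ge\varepsilon n\,\sigma(\mathcal C)\ge cn^{3/4}.$$
By (P3), w.h.p. $F_{\mathcal C}\ge1$ for every cap. This implies, for all $i$, the event
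$$\mathcal E_i:=\Big\{\int_{\mathcal C}Q_{V_i}\,d\sigma\ge1\text{ for every cap of the cover}\Big\},$$
which does not depend on $X_i$.

On $\mathcal E_i$, each cap contains a point $y$ at which some $p\in V_i$ with $\|p\|_2=1$ satisfies $|p(y)|\ge1$. Apply Lemma 6 with $B=\sqrt{D_k}$ and $\delta=n^{-3}$. Since $(kr+\log n)\log n=o(k^{4/5})$, we obtain $Q_{V_i}\ge D_k/M_k^2$ on the sphere outside a set of measure $n^{-2}$.

By (P2) and a union bound, w.h.p. $Q_{V_i}(X_i)\ge D_k/M_k^2$ for all $i$. Rescaling a maximizer gives $p_i\in V_i$ with $p_i(X_i)=1$ and $\|p_i\|_\infty\le\sqrt{D_k}\|p_i\|_2\le M_k$. ∎

### C.3 Proof of part (b)

Let $Z$ be the orthogonal projector of $\mathbb R^n$ onto
$$\mathcal N:=\Big\{a\in\mathbb R^n:\sum_ia_ip(X_i)=0\text{ for all }p\in\Pi_k\Big\}.$$
This space has dimension at least $\varepsilon n$. Set $F_{\mathcal C}=\sum_{j:X_j\in\mathcal C}Z_{jj}$.

The subspace $\mathcal N\cap\{a_i=0\}$ does not depend on $X_i$ and has codimension at most $1$ in $\mathcal N$. So $F_{\mathcal C}$ is the sum of a quantity that does not depend on $X_i$ and a number in $[0,1]$. Thus (P3) applies.

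By (P1), the measure $\mathcal C\mapsto\mathbb EF_{\mathcal C}$ is rotation invariant, so $\mathbb EF_{\mathcal C}\ge\varepsilon n\sigma(\mathcal C)$. Hence w.h.p. $F_{\mathcal C}\ge1$ for every cap, and every cap contains some $X_i$ with $Z_{ii}\ge1/n$.

The $i$-th column of $Z$ belongs to $\mathcal N$ and has entries at most $1$ in modulus. So such an $X_i$ lies in
$$S_i:=\Big\{x:|p(x)|\le n^2\max_{j\ne i}|p(X_j)|\text{ for all }p\in\Pi_k\Big\}.$$
The set $S_i$ does not depend on $X_i$. By (P2),
$$\mathbb P\big(X_i\in S_i\cap\mathcal C\ \text{ and }\ \sigma(S_i\cap\mathcal C)\le n^{-3}\big)\le\kappa^4n^{-3}.$$
By a union bound, w.h.p. every cap meets some $S_i$ in a set of measure larger than $n^{-3}$.

Given $p\in\Pi_k$, choose a cap containing a maximizer of $|p|$. Lemma 6, with $B=1$ and $\delta=n^{-3}$, provides a point of that $S_i$ where $|p|\ge n^2\|p\|_\infty/M_k$. The claim follows from the definition of $S_i$. ∎

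## D Proof of Lemma 2

Let $e$ be a unit vector orthogonal to $x$, and let $y(t)=-x\cos t+e\sin t$. For real $|t|\le s$,
$$H_\lambda(\nu_x,\nu_{y(t)})=e^{-2\pi\lambda|t|-\lambda t^2}-G(t),$$
where
$$G(t):=\sum_{i\le n_0}w_i(x)H_\lambda(X_i,y(t))+\sum_{i\le n_0}w_i(y(t))H_\lambda(\nu_x,\delta_{X_i}).$$
The first term has a corner at $0$. We show that $G$ is too regular to cancel it.

**Step 1: $G$ is holomorphic and bounded by $M_k^3$ on $|t|\le12s$.** The second sum is a trigonometric polynomial of degree at most $2k$, bounded on $\mathbb R$ by $nM_k(1+nM_k)$. Since $ks\to0$, it is bounded by twice that on the disc.

For the first sum, write $\langle-X_i,y(t)\rangle=\alpha\cos t+\alpha'\sin t$, where $\alpha=\langle X_i,x\rangle$. Put $\beta=\sqrt{1-\alpha^2}$. Then $|\alpha'|\le\beta$, and $\beta\ge100s$ because $x$ is isolated. For complex $|t|\le12s\le\beta/8$,
$$|\alpha\cos t+\alpha'\sin t-\alpha|\le|t|^2+2\beta|t|<\beta^2/2\le1-|\alpha|.$$
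So this inner product stays in the open unit disc, where $\rho=\arccos$ is holomorphic.

Let $\rho_1\in(0,\pi)$ and $\rho_2$ be the real and imaginary parts of $\rho$. From $|\cos\rho|^2=\cos^2\rho_1+\sinh^2\rho_2<1$, we get $|\rho_2|<\rho_1$. Hence $|e^{-2\pi\lambda\rho-\lambda\rho^2}|\le1$, and the first sum is at most $nM_k$. The bound follows for large $n$.

**Step 2: One side of the corner is large.** Define
$$F_\pm(t):=e^{\mp2\pi\lambda t-\lambda t^2}-G(t).$$
These functions are holomorphic and bounded by $2M_k^3$ on the disc. They agree with $H_\lambda(\nu_x,\nu_{y(t)})$ on $[0,s]$ and on $[-s,0]$ respectively. Moreover,
$$F_-(s)-F_+(s)=2e^{-\lambda s^2}\sinh(2\pi\lambda s)\ge2/n.$$
So one of them has modulus at least $1/n$ at $s$. By Lemma 5 with $\delta=1/4$, its modulus is at least $M_k^{-C}$ on $[-s,s]$ outside a set of length $s/4$.

Therefore $|H_\lambda(\nu_x,\nu_{y(t)})|\ge M_k^{-C}$ on a subset of $\{s/2\le|t|\le s\}$ of length at least $s/4$. Integrating over $e$ in polar coordinates concludes the proof. ∎

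## E Proof of Lemma 4

Set $\omega=\omega_\lambda:=q\pi^{q-1}e^{-\lambda\pi^q}$, so that $\omega_{\lambda_n}=h^{q-1}$. Recall that $h$ has order $n^{-4/(3m)}$. For a tuple $(x_1,\dots,x_4)$, write
$$\xi_1=\delta_{x_1}-\delta_{x_2},\qquad\xi_2=\delta_{x_3}-\delta_{x_4},\qquad s_1=\theta(x_1,x_2),\qquad s_2=\theta(x_3,x_4).$$
With $\rho_{ij}=\theta(x_i,-x_j)$, define for any function $g$
$$\square g:=g(\rho_{13})+g(\rho_{24})-g(\rho_{14})-g(\rho_{23}).$$

### E.1 Proof of part (b)

Uniformly for $0<\lambda\le\lambda_n$ and $\rho\le bh$, Taylor's formula gives
$$K_\lambda(\pi-\rho)=e^{-\lambda\pi^q}+\lambda\omega\big(\rho+O(h^2\log n)\big).$$
Also $0<K_\lambda(\xi_i,\xi_i)\le2\lambda s_i^q$. For a tuple with shape in $\mathcal B^{\rm in}$ and $n$ large, we get
$$\frac{|K_\lambda(\xi_1,\xi_2)|}{\sqrt{K_\lambda(\xi_1,\xi_1)K_\lambda(\xi_2,\xi_2)}}\ge\frac{\omega}{h^{q-1}}\,(R-o(1))>1.$$
This violates the Cauchy–Schwarz inequality, so $\mathbf K_\lambda$ is not PSD for any $\lambda\le\lambda_n$. By continuity in $\lambda$, we have $\Lambda_n^->\lambda_n$. ∎

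### E.2 Proof of part (a)

We work on the event that all distances exceed $n^{-3/m}$.

**Step 1: A PSD approximation.** Let $S$ be the positive stable variable with $\mathbb Ee^{-uS}=e^{-u^{q/2}}$. It satisfies $\mathbb P(S>x)\sim x^{-q/2}/\Gamma(1-q/2)$ [8, Section XIII.6]. Let $\mu$ be the law of $\lambda^{2/q}S$. Then $e^{-\lambda|\theta|^q}=\int e^{-t\theta^2}\mu(dt)$, and
$$\mu([T,2T])\ge c\lambda T^{-q/2}\quad\text{for }T\ge C\lambda^{2/q}.\tag{12}$$
Define
$$W:=\int\Theta_t\,\mu(dt)=K_\lambda+E,\qquad E(\theta):=\sum_{j\ne0}e^{-\lambda|\theta+2\pi j|^q}.$$
The kernel $W$ is PSD by Lemma 1.

For $t\ge n^4$, the Gram matrix of $\Theta_t$ has diagonal entries at least $1$ and off-diagonal entries at most $4e^{-n}$. For $\lambda\ge1$, we have $\mu([n^4,\infty))\ge cn^{-2q}$. So for large $n$ and all $\lambda\ge1$,
$$W(\nu,\nu)\ge n^{-4}\sum_ia_i^2\qquad\text{for }\nu=\sum_ia_i\delta_{X_i}.\tag{13}$$
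Since $0\le E\le Ce^{-\lambda\pi^q}$, the matrix $\mathbf K_\lambda$ is PD for all $\lambda\ge6\log n$.

From now on $\lambda\in[\lambda_n,6\log n]$, and all estimates are uniform in $\lambda$. We write $L$ for a fixed power of $\log n$, which may change from line to line.

**Step 2: Comparing the blocks.** Let $\ell=n^{-13/(10m)}$ and $\rho=\pi-\theta$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$E^\sharp:=(E-E(\pi))\,\chi(\rho/\ell),\qquad E^\flat:=E-E^\sharp,\qquad W^\sharp:=\int_{t\ge\ell^{-2}}\Theta_t\,\mu(dt).$$
Both $W^\sharp$ and $W-W^\sharp$ are PSD. Apply Lemma 1(a) and (12), first with $T=C\lambda^{2/q}(1+l)^2$ and then with $T=(l+1/\ell)^2$. This gives
$$\widehat W(l)\ge L^{-1}(1+l)^{-m-q},\qquad\widehat{W^\sharp}(l)\ge c\,(l+1/\ell)^{-m-q}.\tag{14}$$

On $[-\pi,\pi]$, the function $E$ is even and smooth, and its derivatives of order at most $2m$ are bounded by $\omega L$. For dyadic $r=2^i\ell\le1/2$ with $i\in\mathbb Z$, let
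$$G_r:=(E-E(\pi))\big(\chi(\rho/r)-\chi(2\rho/r)\big).$$
As a function of its second variable, $G_r$ is supported on a set of measure $O(r^m)$. With $\Delta$ the spherical Laplacian, $\|\Delta^jG_r\|_\infty\le\omega Lr^{1-2j}$ for $j\le m$. Since $\Delta$ acts on $\mathcal H_l$ by $-l(l+m-1)$ and $2m\ge m+2$,
$$|\widehat{G_r}(l)|\le\omega L\,r^{m+1}(1+lr)^{-m-2}.$$
The remainder $E-\sum_rG_r$ is constant near the antipode and smooth on the sphere. It obeys the same bound with $r=1$.

We have $E^\sharp=\sum_{r\le\ell}G_r$, and $E^\flat$ is the sum of the other pieces. For the latter, use $(1+lr)^{-m-2}\le(r(1+l))^{-m-q}$ and $q>1$. Summing the geometric series gives
$$|\widehat{E^\flat}(l)|\le\omega L\,\ell^{1-q}(1+l)^{-m-q},\qquad|\widehat{E^\sharp}(l)|\le\omega L\,(l+1/\ell)^{-m-1}.\tag{15}$$

Write $\|\nu\|^2:=W^\sharp(\nu,\nu)$. By (12), $\|\delta_y\|^2\ge c\ell^q$. By (2), (14), (15) and the Cauchy–Schwarz inequality,
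$$|E^\sharp(\nu,\delta_y)|^2\le\|\nu\|^2\sum_ld_l\frac{\widehat{E^\sharp}(l)^2}{\widehat{W^\sharp}(l)}\le\omega^2L\,\|\nu\|^2\sum_l(l+1/\ell)^{q-3}\le\omega^2L\,\ell^{2-q}\|\nu\|^2,$$
where the series converges because $q<2$.

Set $\eta:=L\,(h/\ell)^{q-1}$ with a large enough power $L$. Then $n^{-1}\le\eta\to0$. Since $\omega\le h^{q-1}$, we obtain for all $\nu$ and $y$
$$|E^\flat(\nu,\nu)|\le\eta\,W(\nu,\nu),\qquad|E^\sharp(\nu,\delta_y)|\le\eta\,\|\nu\|\,\|\delta_y\|.\tag{16}$$
In particular,
$$K_\lambda(\nu,\nu)\ge\eta W(\nu,\nu)+(1-2\eta)\|\nu\|^2-E^\sharp(\nu,\nu).\tag{17}$$

**Step 3: Reduction to four points.** Join $X_i$ and $X_j$ when $X_i$ is within $\ell\log n$ of $X_j$ or of $-X_j$. The expected number of connected sets of five points is $O(n^5(\ell\log n)^{4m})=o(1)$. So w.h.p. every component has at most four points. Each component splits into two *sides*, which lie near two antipodal points. One side may be empty.

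The kernel $E^\sharp$ vanishes on the sample except between opposite sides of one component. Between points that do not lie on a common side, $W^\sharp\le4e^{-\log^2n}$. By (13), the term $\eta W$ in (17) strictly dominates the contribution of these entries.

It therefore suffices to show that, for measures $\nu_1,\nu_2$ carried by the two sides of a component,
$$|E^\sharp(\nu_1,\nu_2)|\le(1-2\eta)\|\nu_1\|\|\nu_2\|.\tag{18}$$
If a side has at most one point, (18) follows from (16).

Otherwise the sides are $\{x_1,x_2\}$ and $\{x_3,x_4\}$. Write $\nu_1=\alpha(\delta_{x_1}+\delta_{x_2})+\alpha'\xi_1$. The two parts are orthogonal for $W^\sharp$. Since $W^\sharp\ge0$ pointwise, $2|\alpha|\|\delta_{x_1}\|\le\sqrt2\|\nu_1\|$. Decompose $\nu_2$ in the same way. By (16), the terms other than the one pairing $\xi_1$ with $\xi_2$ contribute at most $3\eta\|\nu_1\|\|\nu_2\|$. Thus (18) holds as soon as
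$$R_n:=\frac{|E^\sharp(\xi_1,\xi_2)|}{\|\xi_1\|\|\xi_2\|}\le1-5\eta.\tag{19}$$

**Step 4: Estimating the numerator and denominator of $R_n$.** By Lemma 1(b),
$$\|\xi_i\|^2=2\int_{t\ge\ell^{-2}}(1-e^{-ts_i^2})\,\mu(dt)+O(e^{-1/\ell^2}).$$
The error is negligible because $s_i\ge n^{-3/m}$. With $\bar s_i=\min(s_i,\ell)$, inequality (12) gives $\|\xi_i\|^2\ge c\lambda\bar s_i^{\,q}$. Moreover,
$$\int_{t<\ell^{-2}}(1-e^{-ts_i^2})\,\mu(dt)\le\frac{2s_i^2}{\ell^2}\int(1-e^{-t\ell^2})\,\mu(dt)\le2\lambda s_i^q\,(s_i/\ell)^{2-q}.$$
Hence $\|\xi_i\|^2=(2+o(1))\lambda s_i^q$ when $s_i\le bh$.

In the series for $E'(\pi)$, the terms $j$ and $-1-j$ cancel for $j\ge1$. Only $j=-1$ remains, so $E'(\pi)=\lambda\omega$. Also $|E''|\le C\lambda^2\omega$ on $[0,\pi]$. Therefore $E^\sharp=-\lambda\omega\,g(\rho)$, where $g$ vanishes beyond $2\ell$ and
$$g(\rho)=\rho\,(1+O(\lambda\rho))\ \text{ on }[0,\ell],\qquad|g|\le C\ell,\qquad|g'|\le C,\qquad|g''|\le C/\ell.$$
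In particular,
$$R_n\le C\omega\,|\square g|\,(\bar s_1\bar s_2)^{-q/2}.$$

**Step 5: Conclusion.** Let $r$ be the diameter of $\{x_1,x_2,-x_3,-x_4\}$, and assume $s_1\le s_2$ without loss of generality.

If $r<10s_2$, we use $|\square g|\le C\bar s_1$. This gives $R_n\le C\omega\,\bar s_1^{\,1-q/2}\bar s_2^{\,-q/2}\le C\omega\,\bar s_2^{\,1-q}$.

If $r\ge10s_2$, the geodesic segments $[x_1,x_2]$ and $[-x_3,-x_4]$ are at distance at least $r/2$. Along these segments, the mixed second derivative of $g(\theta(\cdot,\cdot))$ is $O(|g''|+|g'|/\theta)=O(1/r)$. So $|\square g|\le Cs_1s_2/r$. Also $\square g=0$ unless $r\le4\ell$, in which case $\bar s_i=s_i$. This gives $R_n\le C\omega\,r^{1-q}$.

In both cases,
$$R_n\le C\big(h/\min(r,\ell)\big)^{q-1}.$$
The same two cases in $\mathbb R^m$, with $g(\rho)=\rho$ and no cutoff, prove the bound $R\le C\operatorname{diam}^{1-q}$ stated in Lemma 4.

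Choose $b$ so that $R_n\le1/2$ whenever $r>bh$ and $n$ is large. If instead $r\le bh$ and the shape is not in $\mathcal B^{\rm out}$, then $s_1,s_2>\zeta h$ and $R<1-\zeta$. Step 4 then gives, uniformly,
$$R_n=\frac{\omega}{h^{q-1}}\,(R+o(1))\le1-\zeta/2.$$
So (19) holds for every component, and $\mathbf K_\lambda$ is PD for all $\lambda\ge\lambda_n$. ∎
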